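# A short proof of asymptotic normality and uniform convergence for kernel conditional quantiles of mixing time series

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional quantile of a time series can be estimated by inverting a kernel estimate of the conditional distribution function. Mwita (2003) stated that this estimator is consistent, asymptotically normal and uniformly convergent with a rate, for smooth, stationary, α-mixing series. We give a short, self-contained proof based on the sign of one kernel sum and on a telescoping identity for products.

Asymptotic normality is proved when $\sum_j\sqrt{\alpha(j)}<\infty$, in two settings. One is Mwita's quantile autoregression with $nH^2\to\infty$, where $H$ is the product of the bandwidths. The other needs no model and only $nH\to\infty$, but requires that visits of the covariate to the kernel window do not cluster. The uniform rate on a compact set is proved under Mwita's stronger mixing condition, for a Hölder continuous kernel and with uniform smoothness and density bounds. The printed normality theorem has a reversed bandwidth condition and omits a remainder term, and examples show that it is false without these two corrections.

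## 1 Introduction

The Value-at-Risk of a portfolio is a conditional quantile of its loss given current information. Since parametric models for losses are easily misspecified, it is natural to estimate this quantile by kernel methods. Mwita [13] builds a semiparametric procedure for extreme risks on such an estimator. The main result proved there has two parts: consistency and asymptotic normality (Theorem 2.2), and an almost sure uniform rate (Theorem 2.4). For a later version see Franke, Mwita and Wang [8], and for related estimators see Berlinet et al. [2] and Cai [3].

The argument in [13] linearizes a ratio of kernel sums and proves a central limit theorem by big and small blocks. It then passes to the quantile through a Glivenko–Cantelli theorem and an estimate of increments. The uniform rate requires in addition Carbon's exponential inequality and a rate for the density estimator. Blocking is still the usual approach, see Mathew et al. [12] and Schafgans and Zinde-Walsh [16].

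There are also central limit theorems without blocks. Rio [15] adapted Lindeberg's method to mixing sequences, and Coulon-Prieur and Doukhan [5] and El Machkouri [7] used it for kernel density estimators. Chaouch and Khardani [4] treat conditional quantiles by the martingale central limit theorem. The closest work to ours is Bardet et al. [1], who reduce normality to a sum of covariances of complex exponentials and apply this to density estimation under weak dependence.

The devices used below are known. Inverting a quantile by a sign is the classical treatment of sample quantiles (Serfling [17], Section 2.3.3), and its use for a linear expansion follows Ghosh [9]. Telescoping a product goes back to Volkonskii and Rozanov [18] and is the basis of the inequality of Newman [14]. Expanding the past one variable at a time is Rio's idea, also used in [1] and [5]. Averaging over residue classes is due to Hoeffding [10], Section 5.

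The simplification comes from how these are combined. We leave the factors $e^{iu\eta_t}-1$ unexpanded inside the covariances. They are bounded and vanish outside the kernel window, so one covariance bound controls the whole dependence error. There are no block lengths, cut-off lags, truncations or Gaussian replacement variables, and no limit theorem for dependent variables is quoted. The same identity, with real exponentials, gives the uniform rate. The density estimator and the ratio never have to be studied.

The rest of this section introduces the estimator and the two tools. Section 2 proves the pointwise result and Section 3 the uniform one. Each states how its conditions relate to those of [13]. Section 4 contains the counterexamples, which are not needed for the proofs.

### 1.1 Concepts and definitions

Let $(Y_t,X_t)$, $t\in\mathbb Z$, be strictly stationary in $\mathbb R\times\mathbb R^d$, with a joint density. Write $g$ for the density of $X_t$. Write $f_x$, $F_x$ and $\mu_\theta(x)$ for the conditional density, distribution function and $\theta$-quantile of $Y_t$ given $X_t=x$, where $\theta\in(0,1)$ is fixed. The mixing coefficient $\alpha(j)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by the pairs up to time $0$ and $B$ determined by the pairs from time $j$ on.

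The following is assumed throughout. The letter $C$ denotes constants independent of $n$, and inequalities are asserted for large $n$.

**Conditions 1.1.** The kernel $K$ is a bounded, symmetric probability density on $\mathbb R^d$. The bandwidth $h=\operatorname{diag}(h_1,\dots,h_d)$ has positive entries depending on $n$. With $H=h_1\cdots h_d$ and $\|h\|^2=\sum h_i^2$, we have $\|h\|\to0$ and $N:=nH\to\infty$.

Put $K_t(x)=K(h^{-1}(X_t-x))$. The estimator is

$$\widehat\mu_\theta(x)=\inf\{y:\widehat F_x(y)\ge\theta\},\qquad \widehat F_x(y)=\frac{\sum_{t=1}^nK_t(x)\mathbf 1_{\{Y_t\le y\}}}{\sum_{t=1}^nK_t(x)},$$

with $\widehat\mu_\theta(x)=-\infty$ if all weights vanish. We work only with

$$T_n(x,y)=\frac1N\sum_{t=1}^nK_t(x)\big(\mathbf 1_{\{Y_t\le y\}}-\theta\big).$$

This is nondecreasing and right-continuous in $y$, and

$$\widehat\mu_\theta(x)\le y\iff T_n(x,y)\ge0. \tag{1.1}$$

A change of variables gives

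$$ET_n(x,y)=\int K(u)\,\phi_y(x+hu)\,du,\qquad \phi_y(x):=g(x)\big(F_x(y)-\theta\big). \tag{1.2}$$

### 1.2 Covariances and products

For complex variables write $\operatorname{cov}(U,V)=E[UV]-EU\,EV$. If $U$ depends on the pairs up to time $s$ and $V$ on those from time $s+j$ on, then (Ibragimov [11])

$$|\operatorname{cov}(U,V)|\le16\,\alpha(j)\|U\|_\infty\|V\|_\infty. \tag{1.3}$$

To see this, let $U,V$ be real and bounded by $1$. Replacing $U$ by the sign of $E[V\mid\text{past}]-EV$ does not decrease $|\operatorname{cov}(U,V)|$, and $V$ can be replaced in the same way. For variables with values $\pm1$ the covariance has the form $4(P(A\cap B)-P(A)P(B))$. Splitting into real and imaginary parts gives (1.3).

Next let $Z_1,\dots,Z_k$ be bounded with common mean $m$, and put $\Pi_t=Z_1\cdots Z_t$, $\Pi_0=1$. Since $\operatorname{cov}(Z_t,\Pi_{t-1})=E\Pi_t-mE\Pi_{t-1}$, we have

$$E\Pi_k-m^k=\sum_{t=1}^k m^{k-t}\operatorname{cov}(Z_t,\Pi_{t-1}). \tag{1.4}$$

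## 2 Consistency and asymptotic normality

In this section $x$ is fixed. We write $\mu=\mu_\theta(x)$, $K_t=K_t(x)$ and $T_n(y)=T_n(x,y)$. Let $A_t=\{K_t>0\}$ be the event that $X_t$ lies in the kernel window.

**Conditions 2.1.**

- (R1) $K$ has compact support, and $\sum_j\sqrt{\alpha(j)}<\infty$.
- (R2) $g$ is positive and differentiable at $x$. For each $y$, the map $x'\mapsto F_{x'}(y)$ is continuous at $x$. The equation $F_x(y)=\theta$ has the unique solution $\mu$.
- (R3) The map $x'\mapsto F_{x'}(\mu)$ is twice differentiable at $x$. The function $(x',y)\mapsto f_{x'}(y)$ is continuous and positive at $(x,\mu)$.

**Conditions 2.2.** At least one of the following holds.

- (H1) The conditional distribution function of $Y_t$, given $X_t$ and all earlier pairs, is $F_{X_t}$. Moreover $nH^2\to\infty$.
- (H2) $P(A_0\cap A_j)=o(H)$ for each $j\ge1$, and $P(A_0\cap A_j)\le CH^2$ uniformly in $j\ge j_0$, for some $j_0$.

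Conditions 2.1 follow from the standing assumptions and conditions (B), (C) and (E1) of [13], with the continuity in (C6) understood jointly in both variables. In particular, (E1) requires $\alpha(j)=o(j^{-2-\delta})$.

Condition (H1) is the setting of Chapter 2 of [13]. The model there is $Y_t=\mu_\theta(X_t)+\sigma_\theta(X_t)e_t$, with an innovation $e_t$ independent of $X_t$ and the past. The bandwidth condition (D2) is printed as $(nH^2)^{-1}\to\infty$, but the proof of Lemma 2.1 in [13] uses $(nH^2)^{-1}\to0$. We adopt the latter, since the printed version makes the theorem false (Example 4.1).

Condition (H2) is an additional case, which needs no model and no further bandwidth restriction. It holds if the pairs $(X_0,X_j)$ have densities bounded near $(x,x)$ uniformly in $j$.

### 2.1 The asymptotic properties of kernel sums

Assume (R1), (R2) and Conditions 2.2. Then $P(A_t)\le CH$. The dependence enters through

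$$c_j=\min\{\alpha(j),\,P(A_0\cap A_j)+P(A_0)^2\},\qquad \Delta_n=\frac1H\sum_{j\ge1}c_j .$$

Let $s<t$, let $U$ depend on the pairs up to time $s$, and let $V_t$ be a function of $(Y_t,X_t)$. If $|U|\le a\mathbf 1_{A_s}$ and $|V_t|\le b\mathbf 1_{A_t}$, then (1.3) and the bound $|\operatorname{cov}(U,V_t)|\le E|UV_t|+E|U|\,E|V_t|$ give

$$|\operatorname{cov}(U,V_t)|\le16\,ab\,c_{t-s}. \tag{2.1}$$

In particular, for real $V_t$ of this kind,

$$\operatorname{var}\Big(\frac1N\sum_{t=1}^nV_t\Big)\le Cb^2\,\frac{1+\Delta_n}{N}. \tag{2.2}$$

**Lemma 2.1.** *Under (H1), $\Delta_n=o(\sqrt N)$. Under (H2), $\Delta_n\to0$.*

**Proof of lemma 2.1.** We use $\min(a,b)\le\sqrt{ab}$. It gives $c_j\le C\sqrt{H\alpha(j)}$, hence $\Delta_n\le CH^{-1/2}=C\sqrt{N/(nH^2)}$. This proves the first claim. Under (H2), $c_j/H\to0$ for each $j$, and $c_j/H\le C\sqrt{\alpha(j)}$ for $j\ge j_0$. Dominated convergence proves the second. □

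The next lemma replaces the blocking argument.

**Lemma 2.2.** *Let $\eta_t=K_t\psi_n(Y_t,X_t)$ with real, uniformly bounded $\psi_n$. If $E[\eta_t\mid X_t]=0$ and $E\eta_t^2/H\to\tau^2\ge0$, then $N^{-1/2}\sum_{t=1}^n\eta_t\to^D\mathcal N(0,\tau^2)$.*

**Proof of lemma 2.2.** Fix a real $u$ and put $Z_t=\exp(iu\eta_t/\sqrt N)$. As $E|\eta_t|^3\le CH$, the mean of $Z_t$ is $m=1-u^2\tau^2/(2n)+o(1/n)$. Thus $m^n\to e^{-u^2\tau^2/2}$, and it suffices to show that $E\Pi_n-m^n\to0$.

Insert $\Pi_{t-1}=1+\sum_{s<t}(Z_s-1)\Pi_{s-1}$ in (1.4). Since $|m|\le1$,

$$|E\Pi_n-m^n|\le\sum_{1\le s<t\le n}\big|\operatorname{cov}\big((Z_s-1)\Pi_{s-1},\,Z_t-1\big)\big|.$$

We have $|\Pi_{s-1}|=1$ and $|Z_t-1|\le CN^{-1/2}\mathbf 1_{A_t}$. By (2.1), the sum is at most $CnN^{-1}\sum_jc_j=C\Delta_n$, which settles case (H2).

Under (H1) we may replace $Z_t-1$ by $E[Z_t-1\mid X_t]$ without changing the covariances. Since $E[\eta_t\mid X_t]=0$, this variable is bounded by $CN^{-1}\mathbf 1_{A_t}$. The sum is then at most $C\Delta_n/\sqrt N\to0$. □

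### 2.2 The asymptotic properties of the quantile estimator

Under (R3), let $\nabla F$ and $\nabla^2F$ be the derivatives of $x'\mapsto F_{x'}(\mu)$ at $x$. Define

$$\kappa=g(x)f_x(\mu),\qquad v^2=\frac{\theta(1-\theta)\int K^2}{g(x)f_x(\mu)^2},$$

$$B_n=-\frac1\kappa\int K(u)\Big[(\nabla g(x)^Thu)(\nabla F^Thu)+\tfrac12g(x)\,(hu)^T\nabla^2F\,hu\Big]du .$$

These are the variance and bias of [13], except that the bias there is written with $\|h\|u$ where Taylor's formula gives $hu$.

**Theorem 2.1.** *Assume Conditions 1.1, (R1), (R2), and either (H1) or (H2). Then $\widehat\mu_\theta(x)\to^p\mu$. If (R3) also holds, then*

$$\sqrt{nH}\,\Big(\widehat\mu_\theta(x)-\mu-B_n+o_p(\|h\|^2)\Big)\to^D\mathcal N(0,v^2). \tag{2.3}$$

*The term $o_p(\|h\|^2)$ may be omitted if $nH\|h\|^4$ is bounded.*

The remainder $o_p(\|h\|^2)$ appears in Theorems 2.1 and 2.6 of [13] but is missing from its Theorem 2.2. It cannot be dropped in general (Example 4.3).

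**Proof of theorem 2.1.** For fixed $y$, (1.2) gives $ET_n(y)\to\phi_y(x)$. The variance tends to zero by (2.2) and lemma 2.1. For every $\epsilon>0$ we have $\phi_{\mu-\epsilon}(x)<0<\phi_{\mu+\epsilon}(x)$, so consistency follows from (1.1).

Now assume (R3). Put $r_n=\|h\|^2+N^{-1/2}$. Fix a real $w$ and let $y_n=\mu+B_n+wr_n$, so that $y_n-\mu=O(r_n)$. By the continuity of $f$, uniformly over $x'$ in the window,

$$F_{x'}(y_n)-F_{x'}(\mu)=(y_n-\mu)\big(f_x(\mu)+o(1)\big). \tag{2.4}$$

With $\eta_t(y)=K_t\big(\mathbf 1_{\{Y_t\le y\}}-F_{X_t}(y)\big)$ and $b_t=K_t\big(F_{X_t}(y_n)-\theta\big)$, write

$$T_n(y_n)=\frac1N\sum_t\eta_t(\mu)+\frac1N\sum_t\big(\eta_t(y_n)-\eta_t(\mu)\big)+\frac1N\sum_t(b_t-Eb_t)+ET_n(y_n).$$

We take the four terms in turn.

1. Call the first term $-\kappa\zeta_n$. Since $E\eta_t(\mu)^2/H\to\theta(1-\theta)g(x)\int K^2$, lemma 2.2 gives $\sqrt N\zeta_n\to^D\mathcal N(0,v^2)$.

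2. The summands of the second term have conditional variance at most $K_t^2|F_{X_t}(y_n)-F_{X_t}(\mu)|$. By (2.4), lemma 2.2 applies with $\tau=0$, so the term is $o_p(N^{-1/2})$.

3. By (2.4) and differentiability in $x'$, $|b_t|\le C(\|h\|+r_n)\mathbf 1_{A_t}$. By (2.2) and lemma 2.1, the third term has standard deviation $o\big((\|h\|+r_n)N^{-1/4}\big)$. This is $o(r_n)$, because $2\|h\|N^{-1/4}\le r_n$.

4. By (1.2) and (2.4), $ET_n(y_n)=ET_n(\mu)+\kappa(y_n-\mu)+o(r_n)$. Expand $\phi_\mu(x+hu)$ to second order in (1.2). The constant term is zero and the linear term integrates to zero by symmetry, so $ET_n(\mu)=-\kappa B_n+o(\|h\|^2)$. Hence $ET_n(y_n)=\kappa wr_n+o(r_n)$.

Together these give, for each $w$,

$$\frac{T_n(\mu+B_n+wr_n)}{\kappa r_n}+\frac{\zeta_n}{r_n}\to^p w .$$

The left side is nondecreasing in $w$. Comparison with a finite grid therefore shows that the convergence is uniform on bounded intervals. As $\zeta_n/r_n$ is bounded in probability, we may substitute $w=\zeta_n/r_n\pm\epsilon$ and obtain

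$$T_n(\mu+B_n+\zeta_n\pm\epsilon r_n)=\kappa r_n\big(\pm\epsilon+o_p(1)\big).$$

Since $\epsilon>0$ is arbitrary, (1.1) yields

$$\widehat\mu_\theta(x)-\mu-B_n=\zeta_n+o_p\big(\|h\|^2+N^{-1/2}\big).$$

This proves (2.3) and the last assertion. □

## 3 Uniform convergence

Let $G\subset\mathbb R^d$ be a fixed compact set, and use the same bandwidth at all points of $G$. Conditions 2.1 and 2.2 are not assumed in this section.

**Conditions 3.1.**

- (U1) $K$ is Hölder continuous of some order $\beta\in(0,1]$, and $\int|u|^2K(u)\,du<\infty$.
- (U2) $g\le\Gamma$ on $\mathbb R^d$, and $g\ge\gamma>0$ on $G$.
- (U3) There are $\epsilon_0,c_0,c_1>0$ such that, whenever $x\in G$ and $|y-\mu_\theta(x)|\le\epsilon_0$, we have $f_x(y)\ge c_0$, and $\phi_y$ has a second derivative bounded by $c_1$ on the ball of radius $\epsilon_0$ about $x$.
- (U4) There are integers $1\le s_n\le n/2$ and a constant $A$ such that
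$$\frac n{s_n}\,\alpha(s_n)^{2s_n/(3n)}\le A,\qquad \widetilde S_n:=\frac{nH}{s_n\log n}\to\infty .$$

Conditions (U2), (U4) and the lower bound in (U3) are hypotheses of Theorem 2.4 of [13]. Condition (U1) follows from its standing kernel conditions (B3) and (B6). The uniform smoothness in (U3) is not listed in that theorem, but is used for the bias in its proof (Lemmas 2.4 and 2.7 there). We do not need its conditions (A2), (A3), (Q2), (Q3) or (2.3.2.4).

**Theorem 3.1.** *Under Conditions 1.1 and 3.1, with $S_n=\|h\|^2+\widetilde S_n^{-1/2}$,*

$$\sup_{x\in G}|\widehat\mu_\theta(x)-\mu_\theta(x)|=O(S_n)\quad a.s.$$

The proof requires one tail bound, which again comes from (1.4). Write $\rho=\widetilde S_n^{-1/2}$.

**Lemma 3.1.** *Under Conditions 1.1, (U2) and (U4), there is a constant $C_0$ such that, for large $n$ and all $x$, $y$ and $L>0$,*

$$P\big(|T_n(x,y)-ET_n(x,y)|>L\rho\big)\le4n^{C_0-L}.$$

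**Proof of lemma 3.1.** Put $s=s_n$ and $q=n/s$. By (U4),

$$\rho^2qH=\log n,\qquad q\to\infty,\qquad \alpha(s)\le(A/q)^{3q/2}.$$

Let $\xi_t$ be the centred summands of $NT_n(x,y)$. They are bounded, and $E\xi_t^2\le CH$, uniformly in $x$ and $y$. Put $Z_t=e^{\lambda\xi_t}$ with $\lambda=\pm\rho$. For large $n$ we have $|\lambda\xi_t|\le1$, so $Z_t\le e$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $m=EZ_t\le\exp(C\rho^2H)$.

A residue class $I$ modulo $s$ in $\{1,\dots,n\}$ has $k\le2q$ elements, spaced $s$ apart. By (1.4) and (1.3),

$$E\prod_{t\in I}Z_t\le m^k+16ke^k\alpha(s)\le n^{C_0}+32qe^{2q}(A/q)^{3q/2}\le2n^{C_0}.$$

The average of the $s$ class sums $\sum_{t\in I}\xi_t$ equals $qH(T_n-ET_n)$. By convexity, $E\exp\big(\lambda qH(T_n-ET_n)\big)\le2n^{C_0}$. Markov's inequality, for both signs of $\lambda$, completes the proof. □

**Proof of theorem 3.1.** We first note that $\mu_\theta$ is continuous on $G$. Indeed, for $0<\epsilon\le\epsilon_0$ the inequalities $\phi_{\mu_\theta(x)-\epsilon}<0<\phi_{\mu_\theta(x)+\epsilon}$ hold at $x$, and hence near $x$.

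For $x$ and $y$ as in (U3) and every $z\in\mathbb R^d$,

$$|\phi_y(x+z)+\phi_y(x-z)-2\phi_y(x)|\le C|z|^2 .$$

This follows from Taylor's formula if $|z|\le\epsilon_0$, and from $|\phi_y|\le\Gamma$ otherwise. By (1.2) and the symmetry of $K$, we get $|ET_n(x,y)-\phi_y(x)|\le C\|h\|^2$. Thus, for any constant $M>0$, large $n$ and all $x\in G$,

$$\pm ET_n\big(x,\mu_\theta(x)\pm MS_n\big)\ge(\gamma c_0M-C)S_n. \tag{3.1}$$

Cover $G$ by $O(n^a)$ closed cubes of side $n^{-1-2/\beta}$ that meet $G$, where $a=d(1+2/\beta)$. For large $n$ we have $h_i\ge H\ge1/n$ and $S_n\ge n^{-1/2}$. Hence, for $x,x'$ in the same cube, (U1) gives $|K_t(x)-K_t(x')|\le Cn^{-2}$ and

$$\sup_y|T_n(x,y)-T_n(x',y)|\le C/n<S_n. \tag{3.2}$$

Take $L=C_0+a+2$, and choose $M$ with $\gamma c_0M-C\ge L+1$ in (3.1). In each cube choose a point $x'$ of $G$ at which $\mu_\theta$ is smallest. By (3.1), lemma 3.1 and the Borel–Cantelli lemma, almost surely for all large $n$,

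$$T_n\big(x',\mu_\theta(x')+MS_n\big)\ge S_n\quad\text{for all chosen }x'.$$

For any $x\in G$ in the cube of $x'$, monotonicity and (3.2) now give

$$T_n\big(x,\mu_\theta(x)+MS_n\big)\ge T_n\big(x,\mu_\theta(x')+MS_n\big)>0 .$$

Choosing instead the points at which $\mu_\theta$ is largest gives $T_n(x,\mu_\theta(x)-MS_n)<0$ in the same way. By (1.1), $|\widehat\mu_\theta(x)-\mu_\theta(x)|\le MS_n$ for all $x\in G$. □

## 4 The role of the conditions

In each example $d=1$, $x=0$, $\theta=1/2$ and $\mu=0$. The covariate $X_t$ is uniform on $[-1,1]$, and $K$ is Lipschitz and supported in $[-1,1]$. The smoothness conditions and the mixing condition (E1) of [13] all hold, and $B_n=0$.

**Example 4.1 (The printed bandwidth condition).** As in the Markov chain of Doukhan, Massart and Rio [6], we make the covariate linger near zero. Take a Poisson process of points $(a,z)\in\mathbb R\times(0,\infty)$ with intensity $z^{1/3}\,da\,dz$. Call a point alive during the interval $[a,a+z^{-1/3}]$. The marks $z$ alive at time $t$ form a Poisson process of unit rate, so their minimum $R_t$ is standard exponential. Let $X_t=\pm(1-e^{-R_t})$ with independent fair signs. Let the $Y_t$ be independent standard normal variables, independent of the covariates. The model of [13] then holds.

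The expected number of points alive at both times $0$ and $j$ is $\int z^{1/3}(z^{-1/3}-j)_+\,dz\le j^{-3}$. When there is no such point, past and future agree with functions of disjoint, independent parts of the Poisson process, together with the independent signs and responses. Hence $\alpha(j)=O(j^{-3})$.

Take $h=n^{-4/5}$, so that $nh\to\infty$ and $(nh^2)^{-1}\to\infty$, as printed in [13]. The event $|X_t|\le h$ forces $R_t\le2h$. The expected number of points with mark at most $2h$ that are alive at some time in $[1,n]$ is $O(nh^{4/3}+h)\to0$. So with probability tending to one all weights vanish, and $\widehat F_0$ is not even defined.

**Example 4.2 (Mixing alone is not enough).** At each step, repeat the previous pair with probability $1/2$. Otherwise draw a new pair, with $Y_t$ standard normal and independent of $X_t$. Then $\alpha(j)\le2^{-j}$. Take $h=n^{-1/5}$.

The lengths $\ell_i$ of the runs in the sample satisfy $\sum\ell_i^2/n\to3$ and $\max\ell_i=O(\log n)$ almost surely. Given these lengths, $T_n$ is a sum of independent terms, and Lindeberg's theorem gives

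$$\sqrt N\,T_n(w/\sqrt N)\to^D\mathcal N(\kappa w,\,3\kappa^2v^2).$$

By (1.1), the limiting variance of the estimator is $3v^2$. Thus the model in (H1) cannot simply be omitted, even though $nh^2\to\infty$.

**Example 4.3 (The remainder term).** Let the pairs be independent, with $Y_t=X_t^4+e_t$ and $e_t$ standard normal and independent of $X_t$. Take $h=n^{-1/10}$. Both (H1) and (H2) hold, and $N^{-1/2}=o(h^4)$.

By (1.2), $ET_n(w/\sqrt N)\sim-ch^4$ for some $c>0$, while the standard deviation is $O(N^{-1/2})$. Hence $P(\sqrt N\,\widehat\mu_\theta(0)\le w)\to0$ for every $w$. So (2.3) is false without its remainder.

## 5 Conclusion

Both parts of the main result of [13] have been derived from the sign relation (1.1) and the product identity (1.4). Complex exponentials give asymptotic normality under Conditions 2.1 and 2.2, and real exponentials give the uniform rate under Conditions 3.1. The normality theorem is proved with the bandwidth condition (D2) in the direction that its original proof uses, and with the remainder $o_p(\|h\|^2)$ restored. The examples show that neither correction can be left out. The extreme value extrapolation, which [13] justifies only heuristically, is not treated here.

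## References

[1] Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008), Dependent Lindeberg central limit theorem and some applications, *ESAIM Probab. Stat.* **12**, 154–172.

[2] Berlinet, A., Gannoun, A. and Matzner-Løber, E. (2001), Asymptotic normality of convergent estimates of conditional quantiles, *Statistics* **35**, 139–169.

[3] Cai, Z. (2002), Regression quantiles for time series, *Econometric Theory* **18**, 169–192.

[4] Chaouch, M. and Khardani, S. (2013), Kernel-smoothed conditional quantiles of randomly censored functional stationary ergodic data, arXiv:1304.4304.

[5] Coulon-Prieur, C. and Doukhan, P. (2000), A triangular central limit theorem under a new weak dependence condition, *Statist. Probab. Lett.* **47**, 61–68.

[6] Doukhan, P., Massart, P. and Rio, E. (1994), The functional central limit theorem for strongly mixing processes, *Ann. Inst. H. Poincaré Probab. Statist.* **30**, 63–82.

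[7] El Machkouri, M. (2010), Asymptotic normality of the Parzen-Rosenblatt density estimator for strongly mixing random fields, arXiv:1008.1342.

[8] Franke, J., Mwita, P. and Wang, W. (2015), Nonparametric estimates for conditional quantiles of time series, *AStA Adv. Stat. Anal.* **99**, 107–130.

[9] Ghosh, J. K. (1971), A new proof of the Bahadur representation of quantiles and an application, *Ann. Math. Statist.* **42**, 1957–1961.

[10] Hoeffding, W. (1963), Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58**, 13–30.

[11] Ibragimov, I. A. (1962), Some limit theorems for stationary processes, *Theory Probab. Appl.* **7**, 349–382.

[12] Mathew, D. C., Hareesh, G. and Kattumannil, S. K. (2024), Non-parametric estimation of conditional quantiles for time series with heavy tails, arXiv:2407.15564.

[13] Mwita, P. N. (2003), *Semiparametric estimation of conditional quantiles for time series, with applications in finance*, Dissertation, Universität Kaiserslautern.

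[14] Newman, C. M. (1980), Normal fluctuations and the FKG inequalities, *Comm. Math. Phys.* **74**, 119–128.

[15] Rio, E. (1995), About the Lindeberg method for strongly mixing sequences, *ESAIM Probab. Stat.* **1**, 35–61.

[16] Schafgans, M. and Zinde-Walsh, V. (2026), Multivariate kernel regression in vector and product metric spaces, arXiv:2601.03750.

[17] Serfling, R. J. (1980), *Approximation Theorems of Mathematical Statistics*, Wiley, New York.

[18] Volkonskii, V. A. and Rozanov, Yu. A. (1959), Some limit theorems for random functions I, *Theory Probab. Appl.* **4**, 178–197.
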